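# A Short Proof of the PAC-Bayesian Generic Chaining Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Audibert and Bousquet (2007) proved a generalization bound that is sensitive at once to the geometry of a function class, to the variance of its elements and to the randomization used by the learner. We give a one-page proof of this bound that covers the transductive and inductive versions together. Each link of the chain is divided by its empirical length before the change of measure, and the length is then restored by the Cauchy-Schwarz inequality. No parameter has to be tuned. The result is also stronger than the original: the series of iterated logarithms disappears, the constant is smaller, and every confidence level is allowed.

**Keywords:** generalization error bounds, PAC-Bayes theorems, generic chaining, self-normalization

## 1. Introduction

Since a learning algorithm selects its output after seeing the data, a guarantee on its error must cover many functions simultaneously. Generic chaining (Talagrand, 1996) lowers the cost of this uniformity by using the fact that nearby functions fluctuate together. PAC-Bayesian bounds (McAllester, 1999) lower it when the algorithm spreads its choice over many functions. Audibert and Bousquet (2004, 2007) obtained both gains in one inequality. In it, each scale contributes the square root of a relative entropy times a mean squared distance.

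The technical part of their proof lies in producing this square root. At each scale, they first prove a bound with a free parameter $\lambda$. The best value of $\lambda$ depends on the data and on the output of the algorithm, so the bound must be made uniform over an infinite weighted grid of values. The rounding error and the weights must then be estimated.

Our aim is to show that this whole step can be omitted. What remains is one exponential moment of a sum of random signs, followed by the inequalities of Markov, Jensen and Cauchy-Schwarz. These tools are all classical, and the contribution is the order in which they are applied.

Section 2 fixes the notation and reviews the earlier arguments. Section 3 states the results, and Section 4 compares the proofs. The complete proof is in Appendix A and needs only the definitions of Section 2.1.

## 2. A Survey of Previous Results

We keep the setting and most of the symbols of Audibert and Bousquet (2007), so that the statements can be compared directly.

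### 2.1 Notation

**Samples.** Let $Z_1,\dots,Z_n,Z'_1,\dots,Z'_n$ be independent, with law $P$ on a space $\mathcal Z$. The empirical measures of the first sample, the second sample and their union are $P_n$, $P'_n$ and $P_{2n}$. We write $\mathbb P^n$ for the law of the first sample and $\mathbb P^{2n}$ for that of both. The expectation $\mathbb E'^n$ integrates out the second sample, and $\mathbb E^{2n}$ integrates out both. An object depending on the samples is *almost exchangeable* if, for each $i$, it is unchanged when $Z_i$ and $Z'_i$ are swapped.

**Chains.** Let $\mathcal F$ be a class of measurable functions from $\mathcal Z$ to $[0,1]$. Let $\mathcal A_0=\{\mathcal F\},\mathcal A_1,\mathcal A_2,\dots$ be successively finer partitions of $\mathcal F$, each of which is countable or consists of all singletons. Pick a representative in every cell, and let $p_j(f)$ be the representative of the cell of $\mathcal A_j$ containing $f$. Then $p_0$ takes a single value $f_0$, and
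$$p_j\circ p_j=p_j,\qquad p_{j-1}\circ p_j=p_{j-1}. \tag{1}$$
The length of the $j$-th link and the remainder after $j$ links are
$$d_j(f):=\sqrt{P_{2n}[p_j(f)-p_{j-1}(f)]^2},\qquad \Delta_{n,j}(f):=(P'_n-P_n)[f-p_j(f)].$$

**Measures on the class.** For a probability distribution $\rho$ on $\mathcal F$, we write $\rho u=\int u(f)\,\rho(df)$, and $[\rho]_j$ is the image of $\rho$ under $p_j$. The relative entropy is $K(\rho,\pi)=\rho\log\frac{d\rho}{d\pi}$ if $\rho\ll\pi$, and $+\infty$ otherwise. Given prior distributions $\pi^{(1)},\pi^{(2)},\dots$ on $\mathcal F$ and $\beta\in(0,1)$, put
$$K_j:=K\big([\rho]_j,[\pi^{(j)}]_j\big)+\log\frac{j(j+1)}{\beta}.$$
The partitions, the maps $p_j$ and the priors may depend on both samples, provided that they are almost exchangeable.

**Conventions.** We write $x_+=\max(x,0)$ and set $0/0=0\cdot\infty=0$. As in the original work, everything we integrate is assumed to be jointly measurable in $f$ and the samples.

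### 2.2 Previous Error Bounds

**The combined bound.** Let $\chi(x)=\sqrt x\,\log\log(4e^2/x)$, with $\chi(0)=0$. Theorem 2 of Audibert and Bousquet (2007) assumes that $\beta\le 2/e$ and that $\sup_f\Delta_{n,j}(f)\to0$ almost surely. It asserts that, with $\mathbb P^{2n}$-probability at least $1-\beta$, every $\rho$ satisfies
$$\rho(P'_n-P_n)(f-f_0)\le\frac{2\sqrt2\,e^{1/4}}{\sqrt n}\sum_{j\ge1}\left[\sqrt{K_j\,\rho d_j^2}+\chi\Big(\frac{\rho d_j^2}{K_j}\Big)\right]. \tag{2}$$
Their Theorem 3 assumes that $\beta\le0.73$ and that condition (6) below holds. It asserts that, with $\mathbb P^n$-probability at least $1-\beta$,
$$\rho(P-P_n)(f-f_0)\le\frac{3.7}{\sqrt n}\sum_{j\ge1}\left[\sqrt{\mathbb E'^nK_j\;\mathbb E'^n\rho d_j^2}+\chi\Big(\frac{\mathbb E'^n\rho d_j^2}{\mathbb E'^nK_j}\Big)\right]. \tag{3}$$
The $\chi$ terms come from the grid for $\lambda$. We retain three things from their proof: the telescoping sum, the weights $1/(j(j+1))$, and the device of integrating out the second sample before applying Markov's inequality. Symmetrization with exchangeable priors goes back to Catoni (2003) and Audibert (2004).

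**Decorrelation.** The closest later work we know is that of Chu and Raginsky (2023). Their Theorem 7 is a chained transductive bound, stated for deterministic priors, from which they recover a form of (2). They write a deviation as a size $u\ge0$ times a normalized variable $v\ge0$, and control an exponential moment of $v^2$. We use the same factorization. To separate the factors, their tail bounds rely on a decorrelation lemma, which in our notation reads
$$\rho(uv)\le\sqrt{2\,\pi u^2}+2\,\rho\Big[u\sqrt{\log\big(1+\tfrac{d\rho}{d\pi}\big)}\Big]+2\,(\rho u)\sqrt{\log\pi e^{v^2}}. \tag{4}$$

**Other chained bounds.** Asadi et al. (2018) chain mutual informations to bound the expected generalization error. Clerico et al. (2022) give a chained PAC-Bayesian bound with one parameter per scale, fixed before the data are seen. Xu (2026) compares several routes to pointwise chaining bounds. One of them, due to Garsia et al. (1970), controls all increments through a single integrable random variable, as we also do.

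**Self-normalization.** Dividing a difference of empirical means by a quantity computed on the double sample is the idea behind the relative deviation bounds of Vapnik and Chervonenkis (1974); see also Cortes et al. (2013). Changing measure on a squared deviation is due to McAllester (1999). Audibert and Bousquet (2007, Section B.3.6) observe that a smaller coefficient in front of this square removes the $\log n$ from his bound. Linearizing a square by a Gaussian integral is standard for self-normalized sums (de la Peña et al., 2004). Kuzborskij and Szepesvári (2019) use a Gaussian mixture over $\lambda$ in place of a grid, at the price of a logarithmic term or an additional expected variance.

## 3. Main Results

We begin with transduction, where the error is measured on the second sample.

**Theorem 1 (Transduction)** *Let $0<\beta<1$, and assume that*
$$\limsup_{j\to\infty}\ \sup_{f\in\mathcal F}\Delta_{n,j}(f)\le0\qquad\mathbb P^{2n}\text{-a.s.} \tag{5}$$
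*Then, with $\mathbb P^{2n}$-probability at least $1-\beta$, every distribution $\rho$ on $\mathcal F$ satisfies*
$$\rho P'_nf-P'_nf_0\le\rho P_nf-P_nf_0+\sqrt{\frac{32}{3n}}\ \sum_{j\ge1}\sqrt{K_j\,\rho d_j^2}.$$

In induction, the error is measured under $P$. The second sample is unobserved and is integrated out with $\rho$ held fixed. Since the bound is uniform in $\rho$, it applies to any posterior computed from the first sample.

**Theorem 2 (Induction)** *Let $0<\beta<1$, let $f_0$ be nonrandom, and assume that*
$$\limsup_{j\to\infty}\ \sup_{f\in\mathcal F}\mathbb E'^n\Delta_{n,j}(f)\le0\qquad\mathbb P^{n}\text{-a.s.} \tag{6}$$
*Then, with $\mathbb P^n$-probability at least $1-\beta$, every distribution $\rho$ on $\mathcal F$ satisfies*
$$\rho Pf-Pf_0\le\rho P_nf-P_nf_0+\sqrt{\frac{32}{3n}}\ \sum_{j\ge1}\sqrt{\mathbb E'^nK_j\;\mathbb E'^n\rho d_j^2}.$$

**Remark 1** These theorems imply (2) and (3) with their stated constants, because
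$$\sqrt{32/3}<3.27<2\sqrt2\,e^{1/4}<3.7$$
and the omitted $\chi$ terms are nonnegative. Indeed, in the original ranges of $\beta$ we have $d_j\le1\le K_j$, and $\chi\ge0$ on $[0,1]$.

**Remark 2** The condition on $f_0$ is already implicit in (3). There $f_0$ appears outside $\mathbb E'^n$ in a statement about the first sample, and an almost exchangeable function of the first sample alone is constant (swap all the pairs). Our proof also covers an $f_0$ that depends on both samples, with $Pf_0$ and $P_nf_0$ replaced by $\mathbb E'^nP'_nf_0$ and $\mathbb E'^nP_nf_0$. Section B.1 shows that such a replacement is then necessary.

## 4. Discussion

### 4.1 Comparison of the Proofs

For a link $h=p_j(f)-p_{j-1}(f)$, the original proof changes measure on
$$\lambda(P'_n-P_n)h-\frac{2\lambda^2}{n}P_{2n}h^2,$$
and optimizes $\lambda$ after averaging over $f$. Optimizing over $\lambda>0$ separately for each $f$ would give $\frac12(T_j)_+^2$, where $T_j$ is the normalized link defined in Section A.1. The exponential moment of this quantity is not bounded uniformly in $n$, but that of $\frac38(T_j)_+^2$ is. Working with the latter removes the grid, its weights, the union bound over it and the rounding estimates. The function $\chi$ and the restrictions on $\beta$ came from those steps and disappear with them.

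Compared with the route of Chu and Raginsky (2023), the Cauchy-Schwarz inequality takes the place of the decorrelation lemma (4). We therefore need neither the Orlicz function estimates behind that lemma nor a later conversion of its middle term into a relative entropy. We also avoid its first term, which averages squared lengths under the *prior* and has no counterpart in (2) or (3). On the other hand, (4) keeps the length and the density inside one average. This can be finer, and we do not claim to recover it.

### 4.2 Variance Bounds

The gain is already visible without chaining.

**Corollary 3** *Fix $f_0\in\mathcal F$, a prior $\pi$ and $\beta\in(0,1)$. With $\mathbb P^n$-probability at least $1-\beta$, every $\rho$ satisfies*
$$\rho(P-P_n)(f-f_0)\le4\sqrt{\frac{\big[K(\rho,\pi)+\log(2/\beta)\big]\;\rho(P+P_n)(f-f_0)^2}{3n}}.$$

**Proof** Apply Theorem 2 with $p_j(f)=f$ and $\pi^{(j)}=\pi$ for all $j\ge1$. Only the first link is nonzero, and $\mathbb E'^nd_1^2(f)=\frac12(P+P_n)(f-f_0)^2$. ∎

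### 4.3 The Constant

The constant $\sqrt{32/3}$ in Theorem 1 cannot be replaced by any number below $2\sqrt2$ (Section B.2). It is thus within a factor $2/\sqrt3<1.16$ of the best possible.

## 5. Conclusion and Perspectives

Once the links are normalized, the PAC-Bayesian generic chaining bound follows from a single moment estimate, and one argument serves for both transduction and induction. We have not determined the best constant. As in the original result, the inductive bound still involves an expectation over an unobserved sample.

## Appendix A. Proof of the Main Results

We prove both theorems at once. Let $\mathbb E^*$ be the identity operator for Theorem 1, and $\mathbb E'^n$ for Theorem 2.

### A.1 Normalizing the Links

For $j\ge1$ and $f\in\mathcal F$, write $h=p_j(f)-p_{j-1}(f)$ and define
$$T_j(f):=\sum_{i=1}^na_i,\qquad a_i:=\frac{h(Z'_i)-h(Z_i)}{2\sqrt n\,d_j(f)}.$$
Since $(x-y)^2\le2x^2+2y^2$, we have $\sum_ia_i^2\le1$, and in particular $|T_j|\le\sqrt n$. Moreover,
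$$(P'_n-P_n)[p_j(f)-p_{j-1}(f)]=\frac2{\sqrt n}\,d_j(f)\,T_j(f), \tag{7}$$
where both sides vanish if $d_j(f)=0$.

### A.2 Deviation Inequality

Let $\psi(x):=e^{3x_+^2/8}-1\ge0$.

**Lemma 4** *For every $j\ge1$, we have $\mathbb E^{2n}\pi^{(j)}\psi(T_j)\le\frac12$.*

**Proof** Swapping $Z_i$ and $Z'_i$ preserves $\mathbb P^{2n}$, $\pi^{(j)}$, $h$ and $d_j$, and changes the sign of $a_i$ only. Hence, for independent uniform signs $\sigma_i$ and $R:=\sum_i\sigma_ia_i$,
$$\mathbb E^{2n}\pi^{(j)}\psi(T_j)=\mathbb E^{2n}\pi^{(j)}\mathbb E_\sigma\psi(R).$$
Let $g$ be an independent centered Gaussian variable of variance $3/4$, so that $\mathbb E_ge^{gx}=e^{3x^2/8}$. Using $\cosh t\le e^{t^2/2}$ and $\sum_i a_i^2\le 1$, we get
$$\mathbb E_\sigma e^{3R^2/8}=\mathbb E_g\prod_{i=1}^n\cosh(ga_i)\le\mathbb E_ge^{g^2/2}=\big(1-\tfrac34\big)^{-1/2}=2.$$
Since $R$ is symmetric, $\mathbb E_\sigma\psi(R)=\frac12\mathbb E_\sigma\big(e^{3R^2/8}-1\big)\le\frac12$. ∎

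The weights $1/(j(j+1))$ sum to one. By Lemma 4 and Markov's inequality, the event
$$\sum_{j\ge1}\frac{\mathbb E^*\pi^{(j)}\psi(T_j)}{j(j+1)}\le\frac1{2\beta}$$
therefore has probability at least $1-\beta$. It does not involve $\rho$, and in the inductive case it depends only on the first sample. We work on this event from now on. For every $j\ge1$, it gives
$$\mathbb E^*\pi^{(j)}e^{3(T_j)_+^2/8}\le1+\frac{j(j+1)}{2\beta}\le\frac{j(j+1)}\beta. \tag{8}$$

### A.3 Change of Measure

For distributions $\mu,\nu$ and a bounded function $u$, we have the inequality of Donsker and Varadhan (1976),
$$\mu u\le K(\mu,\nu)+\log\nu e^u.$$
Indeed, if $K(\mu,\nu)<\infty$ and $r=d\mu/d\nu$, Jensen's inequality gives $\mu u-K(\mu,\nu)=\mu\log(e^u/r)\le\log\nu e^u$.

Take $\mu=[\rho]_j$, $\nu=[\pi^{(j)}]_j$ and $u=\frac38(T_j)_+^2$. By (1), $u\circ p_j=u$, so $\mu u=\rho u$ and $\nu e^u=\pi^{(j)}e^u$. Now apply $\mathbb E^*$, and use Jensen's inequality $\mathbb E^*\log\le\log\mathbb E^*$ together with (8). For every $\rho$ and every $j$, this yields
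$$\tfrac38\,\mathbb E^*\rho(T_j)_+^2\le\mathbb E^*K\big([\rho]_j,[\pi^{(j)}]_j\big)+\log\frac{j(j+1)}\beta=\mathbb E^*K_j. \tag{9}$$

### A.4 Summing the Links

Sum (7) over $j\le J$ and integrate with respect to the probability measure $\mathbb E^*\rho$. Then use $T_j\le(T_j)_+$, the Cauchy-Schwarz inequality and (9):
$$\begin{aligned}
\mathbb E^*\rho(P'_n-P_n)(f-f_0)
&=\rho\,\mathbb E^*\Delta_{n,J}+\frac2{\sqrt n}\sum_{j=1}^J\mathbb E^*\rho(d_jT_j)\\
&\le\sup_{f}\mathbb E^*\Delta_{n,J}(f)+\frac2{\sqrt n}\sum_{j=1}^J\sqrt{\mathbb E^*\rho d_j^2\;\mathbb E^*\rho(T_j)_+^2}\\
&\le\sup_{f}\mathbb E^*\Delta_{n,J}(f)+\sqrt{\frac{32}{3n}}\sum_{j\ge1}\sqrt{\mathbb E^*\rho d_j^2\;\mathbb E^*K_j}.
\end{aligned}$$
Let $J\to\infty$. By (5) or (6), the supremum has a nonpositive upper limit, outside a null set that does not depend on $\rho$. When $\mathbb E^*$ is the identity, this is Theorem 1. When $\mathbb E^*=\mathbb E'^n$ and $f_0$ is nonrandom, the left-hand side equals $\rho(P-P_n)(f-f_0)$, which gives Theorem 2. ∎

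## Appendix B. Additional Material

The two examples below are not used in the proof. In both, $P$ is uniform on $[0,1]$ and $p_j(f)=f$ for $j\ge1$. Thus (5) and (6) hold, and only the first link contributes.

### B.1 A Random Reference Function

Let $\mathcal F$ consist of the constant function $1$ and the indicators of sets with at most $2n$ points. Let $f_0$ be the indicator of the double sample, and let $\rho$ and all the priors be the point mass at the function $1$. Then $\rho d_j^2=0$ for every $j$, while $\rho(P-P_n)(f-f_0)=1$. So neither (3) nor Theorem 2 extends verbatim to a random $f_0$.

### B.2 A Lower Bound on the Constant

Let $f_0\equiv\frac12$, and let $\mathcal F$ consist of the $\{0,\frac12,1\}$-valued functions that differ from $f_0$ at no more than $2n$ points. The sample points are almost surely distinct. For $s\in\{-1,1\}^n$, put
$$f_s:=\frac12+\frac12\sum_{i=1}^ns_i\big(\mathbf 1_{\{Z'_i\}}-\mathbf 1_{\{Z_i\}}\big).$$
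Let each prior be the law of $f_s$ for uniform $s$, which is almost exchangeable. Let $\rho$ be the law of $f_s$ when the $s_i$ are independent with mean $\varepsilon\in(0,1)$. Almost surely,
$$\rho(P'_n-P_n)(f-f_0)=\varepsilon,\qquad\rho d_1^2=\tfrac14,\qquad K_1=nk(\varepsilon)+\log(2/\beta),$$
where $k(\varepsilon)=\frac{1+\varepsilon}2\log(1+\varepsilon)+\frac{1-\varepsilon}2\log(1-\varepsilon)$. If Theorem 1 holds with $c$ in place of $\sqrt{32/3}$, then
$$\varepsilon\le\frac c2\sqrt{k(\varepsilon)+\frac{\log(2/\beta)}n}.$$
Let $n\to\infty$ and then $\varepsilon\to0$. Since $k(\varepsilon)\sim\varepsilon^2/2$, we obtain $c\ge2\sqrt2$.
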